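\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\hK}{\hat K}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\begin{document}
\title{\bf Existence and Optimal Cost Scaling of Guaranteed Cost\\ Dynamic Coherent Controllers for Fully Actuated Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $n$-mode linear quantum system with a constant, norm bounded quadratic perturbation of its Hamiltonian, directly coupled to an $n_K$-mode coherent controller. Xiang, Petersen and Dong gave a non-convex sufficient condition for guaranteed cost control of this system. When the actuation matrix is invertible, we show that a guaranteed cost controller exists if and only if the drift matrix of the plant and controller together has negative trace. The condition is independent of the size of the uncertainty, and the controller is explicit. Under the same conditions, as the control weight $\rho$ tends to zero, the optimal guaranteed cost tends to the optimal cost of the system without uncertainty. We also prove a lower bound on the cost of every directly coupled linear controller of a given order. Suppose that the perturbations fill a ball whose radius $d$ dominates the nominal rates, the plant has at most $n_K$ field channels, the state weight is $rI$, and the controller damping may be chosen. Then the optimal guaranteed cost equals $n[r+\rho d^2\max\{1,n/n_K\}^2]$ up to absolute constant factors.
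\end{abstract}

\section{Introduction}

In coherent feedback control, one quantum system regulates another without an intervening measurement. For linear quantum systems there are $H^\infty$ and LQG design methods \cite{JNP,NJP,ZP}, and the plant and controller may interact through fields or through an interaction Hamiltonian \cite{ZJ}. When the plant Hamiltonian is uncertain, robust stability can be tested by small gain and Popov criteria \cite{PUJ,JPU}. Both criteria were used in \cite{XPD2} to design static guaranteed cost controllers.

Our starting point is the work of Xiang, Petersen and Dong \cite{XPD} on directly coupled dynamic controllers; see also \cite{XPD3}. Theorem 3 of \cite{XPD} bounds the closed loop cost whenever an LMI and a non-convex equality have a common solution. This condition is only sufficient. It does not decide when a guaranteed cost controller exists, or how far the resulting cost is from the best possible one.

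We answer the first question, and the second in two regimes. The plant model, the constant perturbations, the controller class and the cost are those of \cite{XPD}. We assume that the square actuation matrix $F$ is invertible, as it is in the example of \cite{XPD}. This assumption is necessary once all entries of the Hamiltonian are sufficiently uncertain (Lemma \ref{l:F}). The results are as follows.
\begin{enumerate}
\item For any prescribed coupling of the controller to its fields, a guaranteed cost controller exists if and only if $\Tr\overline A<0$, where $\overline A$ is the drift matrix of the uncoupled plant and controller (Theorem \ref{t:exist}). This holds at every uncertainty level. In contrast, the condition of \cite{XPD} fails above a finite level whenever the uncertain variables do not all commute (Lemma \ref{l:sg}).
\item If $\Tr\overline A<0$ and the control weight tends to zero, the optimal guaranteed cost converges to the optimal nominal cost (Theorem \ref{t:cheap}).
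\item If the uncertainty affects all plant variables and dominates the nominal rates, and the plant has at most $n_K$ field channels, we bound the optimal guaranteed cost from both sides (Theorem \ref{t:law}). For isotropic uncertainty and state weight, the bounds agree up to absolute constants. With $n_K\le n$ suitably damped controller modes, the control term is then of order $\rho d^2n^3/n_K^2$, and no other damping improves this order.
\end{enumerate}
The absolute constants in the third result are far apart. Thus, for a fixed control weight, we determine the order of the optimal cost and not its value.

Several ideas come from earlier work. Crauel, Damm and Ilchmann \cite{CDI} showed that a known matrix of negative trace is stabilized by a fast rotation; see also \cite{KP}. Our design is a Hamiltonian version of this idea, with estimates that are uniform over the uncertainty and explicit in the dimension. Covariances that a Hamiltonian can make stationary under known dynamics are studied in \cite{RG,LRG}, and Theorem \ref{t:cheap} uses balance relations of the kind found there. It is also known that dark modes obstruct the cooling of nearly degenerate oscillators through a few channels \cite{SG,HLXL}, and limits on such cooling have been derived for optomechanical models \cite{DR}. A dark mode argument is the first step of our lower bound. The main step is an estimate on the phase of the characteristic polynomial, which also covers controllers with squeezing or indefinite Hamiltonians.

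Sections \ref{s:sys} and \ref{s:pert} describe the system and its perturbations. Section \ref{s:perf} analyzes the performance of a family of controller Hamiltonians, and Section \ref{s:dyn} uses this family for design. Section \ref{s:low} proves the lower bound. Section \ref{s:ex} revisits the example of \cite{XPD}, and Section \ref{s:con} concludes.

\section{System Description}\label{s:sys}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The plant has $n$ modes and $m_P$ field channels. The controller has $n_K\ge1$ modes, and $N=n+n_K$. The vector $x=(q,p,q_K,p_K)$ satisfies
\[
[x,x^T]=2i\Theta,\qquad \Theta=\diag(\theta,\theta),\qquad
\theta=\begin{bmatrix}0&I\\-I&0\end{bmatrix},
\]
where the two diagonal blocks have sizes $2n$ and $2n_K$. The nominal Hamiltonian is $\frac12x^T\diag(M_P,0)x$, with $M_P$ real symmetric. The coupling operator is $L=Cx$, where $C=\diag(C_P,C_K)$ and $C_P\in\mathbb C^{m_P\times2n}$. The scattering matrix plays no role. The controller Hamiltonian is
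\[
H_K=\tfrac12x^T\hK x,\qquad \hK=\overline F^TK\overline F,\qquad \overline F=\diag(F,I),
\]
where $F\in\mathbb R^{2n\times2n}$ is given and the real symmetric matrix $K$ is to be designed. If $F$ is invertible, $\hK$ can be any real symmetric matrix.

Write $C^\dagger C=Q+iS$, with $Q$ real symmetric and $S$ real antisymmetric. Their plant blocks $Q_P,S_P$ have norm at most $\|C_P\|^2$, and $\operatorname{rank}S_P\le2m_P$. For a total Hamiltonian $\frac12x^T(\hK+V)x$, the drift and diffusion matrices are
\begin{equation}\label{e:A}
A=2\Theta(\hK+V+S),\qquad D=4\Theta Q\Theta^T .
\end{equation}
The choice $\hK=0$, $V=\diag(M_P,0)$ gives the matrix $\overline A$ of \cite{XPD}. Since $\hK$ and $V$ are symmetric,
\begin{equation}\label{e:tr}
\Tr A=2\Tr(\Theta S)=\Tr\overline A .
\end{equation}
We consider initial states with finite second moments. If $A$ is Hurwitz, then $\operatorname{Re}\langle x(t)x(t)^T\rangle$ converges to the solution $P$ of
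\begin{equation}\label{e:lyap}
AP+PA^T+D=0,
\end{equation}
and $P$ obeys the uncertainty relation $P\pm i\Theta\ge0$. In particular $P>0$. If Hermitian matrices satisfy $B\ge\pm B'$, then $\Tr B\ge\|B'\|_1$, as one sees in an eigenbasis of $B'$. Denoting the plant block of $P$ by $P_{11}$, we obtain
\begin{equation}\label{e:heis}
\Tr P_{11}\ge2n,\qquad \Tr(\hK^2P)\ge\|\hK\Theta\hK\|_1 .
\end{equation}

We also use the Hermitian matrices $\cJ=-i\Theta$ and $\Omega=-iS$, in terms of which
\begin{equation}\label{e:Ac}
A=2i\cJ(\hK+V)-2\cJ\Omega,\qquad D=4\cJ Q\cJ .
\end{equation}
Here $\cJ^2=I$. Complex conjugation changes the signs of $\cJ$ and $\Omega$, and exchanges the $N$-dimensional spaces $\cH_\pm=\ker(\cJ\mp I)$. Since $Q\pm\Omega\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:cs}
|y^\dagger\Omega z|\le\|Q^{1/2}y\|\,\|Q^{1/2}z\|\qquad(y,z\in\mathbb C^{2N}).
\end{equation}

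\section{Perturbation of the Hamiltonian}\label{s:pert}

\subsection{Quadratic Perturbations and the Cost}

Fix $\gamma>0$ and a real matrix $E$ with $2n$ columns. A constant real symmetric matrix $\Delta$ is \emph{admissible} if $\|\Delta\|\le2/\gamma$. Let $A_\Delta$ and $P_\Delta$ be given by (\ref{e:A}) and (\ref{e:lyap}) with
\[
V=V_\Delta=\diag(M_P+E^T\Delta E,\,0).
\]
This is the perturbation class $\mathcal W_2$ of \cite{XPD}. We call $K$ a \emph{guaranteed cost controller} if $A_\Delta$ is Hurwitz for every admissible $\Delta$. Given $R>0$ and $\rho>0$, put $\overline R=\diag(R,0)$. The worst case cost of such a controller is
\[
J(K)=\max_\Delta\lim_{T\to\infty}\frac1T\int_0^T\langle x^T(\overline R+\rho\hK^2)x\rangle\,dt
=\max_\Delta\Tr\big((\overline R+\rho\hK^2)P_\Delta\big),
\]
which is finite by compactness. For a given $C_K$, let $J^*=\inf_KJ(K)$. Every controller supplied by \cite[Theorem 3]{XPD} is a guaranteed cost controller in this sense, and the bound stated there is at least $J(K)$.

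The size of the uncertainty is measured by
\[
v_+=\frac2\gamma\|E\|^2+\|M_P\|,\qquad v_-=\frac2\gamma\lambda_{\min}(E^TE)-\|M_P\| .
\]
Always $\|V_\Delta\|\le v_+$. We say that the uncertainty is \emph{dominant} if
\begin{equation}\label{e:dom}
v_->2\|C_P\|^2 .
\end{equation}

\subsection{Two Necessary Conditions}

We will use the following fact. For real vectors $y\ne0$ and $z$, there is a real symmetric matrix of norm $\|z\|/\|y\|$ that maps $y$ to $z$. A multiple of a reflection or of the identity will do.

\begin{lemma}\label{l:F}
Assume (\ref{e:dom}). Then every real symmetric $2n\times2n$ matrix $W$ with $\|W\|\le v_-$ equals $M_P+E^T\Delta E$ for some admissible $\Delta$. If a guaranteed cost controller exists, then $F$ is invertible.
\end{lemma}
\begin{proof}
The matrix $E$ has full column rank. With $E^+$ its pseudoinverse, take $\Delta=(E^+)^T(W-M_P)E^+$. If $Fy=0$ for a real $y\ne0$, choose such a $W$ with $Wy=-S_Py$. Then $(y,0)\in\ker A_\Delta$ for every $K$.
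\end{proof}

Let $\overline E=[E\ \ 0]$, and let $A_0$ be $A_\Delta$ at $\Delta=0$. By Schur complements, the hypothesis of \cite[Theorem 3]{XPD} is the case $\tau=1$ of
\begin{equation}\label{e:sg}
A_0^TX+XA_0+16\tau^2X\Theta^T\overline E^T\overline E\Theta X+\frac{\overline E^T\overline E}{\tau^2\gamma^2}+\overline R+\rho\hK^2<0,\qquad X>0 .
\end{equation}
The scaling $\tau>0$ is the one used in \cite{XPD2}.

\begin{lemma}\label{l:sg}
If (\ref{e:sg}) holds for some $K$, $X$ and $\tau$, then $-\Tr\overline A>\frac4\gamma\|E\theta E^T\|_1$.
\end{lemma}
\begin{proof}
Let $\Delta$ be any real matrix with $\|\Delta\|\le2/\gamma$, symmetric or not. Apply $Y^TZ+Z^TY\le Y^TY+Z^TZ$ with $Y=4\tau\overline E\Theta^TX$ and $Z=\Delta\overline E/(2\tau)$. Together with (\ref{e:sg}), this shows that $A_0+2\Theta\overline E^T\Delta\overline E$ is Hurwitz. Its trace $\Tr\overline A+2\Tr(\Delta E\theta E^T)$ is therefore negative. Now maximize over $\Delta$.
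\end{proof}

The small gain inequality thus guards against perturbations that change the trace of the drift. By (\ref{e:tr}), Hamiltonian perturbations never do so. The design below exploits this.

\section{Performance Analysis}\label{s:perf}

We begin with an algebraic lemma, which is an instance of Friedrichs' method of similar operators \cite{Fr}. Let $\Pi_a$ be mutually orthogonal projections with sum $I$, indexed by a finite set of integers. For a matrix $B$, put $B_{ab}=\Pi_aB\Pi_b$, and define
\[
\Lambda=\sum_aa\Pi_a,\qquad \cD B=\sum_aB_{aa},\qquad \Gamma B=\sum_{a\ne b}\frac{B_{ab}}{b-a}.
\]
Then $\|\cD B\|\le\|B\|$ and $[\Gamma B,\Lambda]=B-\cD B$.

\begin{lemma}\label{l:sim}
For every $B$ and every $y\in\ran\Pi_b$,
\begin{equation}\label{e:gam}
\|\Gamma B\|\le2\|B\|,\qquad \sum_a\|\Pi_a(\Gamma B)y\|\le2\|B\|\,\|y\| .
\end{equation}
If $\|B\|\le\epsilon\le1/12$, there is a matrix $\Xi$ with $\|\Xi\|\le2\epsilon$ and $\|\Xi-B\|\le12\epsilon^2$ such that
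\begin{equation}\label{e:sim}
(\Lambda+B)(I+\Gamma\Xi)=(I+\Gamma\Xi)(\Lambda+\cD\Xi).
\end{equation}
\end{lemma}
\begin{proof}
The identity $i\,\Gamma B=\frac1{2\pi}\int_0^{2\pi}(\pi-t)e^{-it\Lambda}Be^{it\Lambda}dt$ gives $\|\Gamma B\|\le\frac\pi2\|B\|$. The second bound follows from the Cauchy--Schwarz inequality and $\sum_{j\ne0}j^{-2}<4$. Equation (\ref{e:sim}) is equivalent to $\Xi=B+B(\Gamma\Xi)-(\Gamma\Xi)(\cD\Xi)$. On the ball $\|\Xi\|\le2\epsilon$, the last two terms have total norm at most $12\epsilon^2\le\epsilon$. Brouwer's theorem gives a solution in this ball.
\end{proof}

Now let $\Pi_1,\dots,\Pi_\ell$ be the projections of an orthogonal decomposition of $\cH_+$, and let $\Pi_{-j}$ be the complex conjugate of $\Pi_j$. We call this family a \emph{ladder} with constants $0<g\le h$ if
\begin{equation}\label{e:lad}
\Pi_j\Omega\Pi_j\ge g\Pi_j,\qquad \Pi_jQ\Pi_j\le h\Pi_j\qquad(j=1,\dots,\ell).
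\end{equation}
Each rung therefore has damping at least $g$ and noise at most $h$. For the index set $\{\pm1,\dots,\pm\ell\}$, conjugation gives $\cD(\cJ\Omega)\ge gI$ and $\cD Q\le hI$. The ladder controller with gain $k$ is the real symmetric matrix
\begin{equation}\label{e:K}
\hK=k\sum_{j=1}^\ell j(\Pi_j+\Pi_{-j}).
\end{equation}
It satisfies $\cJ\hK=k\Lambda$ and $\|\hK\|\le k\ell$. The next theorem does not use the block structure of $C$ or $V$.

\begin{theorem}\label{t:lad}
Consider a ladder with constants $g,h$. Let $v\ge0$, $\eta=1+\log\ell$, and let $\hK$ be given by (\ref{e:K}) with
\begin{equation}\label{e:k}
k\ge40\,\frac hg\,(v+\eta h).
\end{equation}
Then, for every real symmetric $V$ with $\|V\|\le v$, the matrix $A$ in (\ref{e:A}) is Hurwitz and $\Tr P\le8Nh/g$.
\end{theorem}
\begin{proof}
We construct a Lyapunov matrix that depends on $V$. Put $\epsilon=v/k$ and $\epsilon'=\eta h/k$, so that
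\[
\epsilon+\epsilon'\le\frac g{40h}\le\frac1{40}.
\]
Write $|B|=\max_{a,b}\|B_{ab}\|$.

\emph{Step 1: the Hamiltonian part.} Apply Lemma \ref{l:sim} to $B=\cJ V/k$, and set $U=I+\Gamma\Xi$ and $\Lambda'=\Lambda+\cD\Xi$. Then $\|U-I\|\le4\epsilon\le0.1$. Let $G=U^\dagger\cJ U$. The matrix $G\Lambda'=U^\dagger(\hK+V)U/k$ is Hermitian, so $G\Lambda'=\Lambda'^\dagger G$. In blocks,
\[
(b-a)G_{ab}=\Xi_{aa}^\dagger G_{ab}-G_{ab}\Xi_{bb}.
\]
The right side has norm at most $4\epsilon\|G_{ab}\|$, so $G_{ab}=0$ for $a\ne b$. Hence $G=\cJ+\cD\big((\Gamma\Xi)^\dagger\cJ(\Gamma\Xi)\big)$. Since $\cJ$ commutes with block diagonal matrices, $Z=\cJ G$ is Hermitian and block diagonal, and
\[
\|Z-I\|\le16\epsilon^2\le0.01,\qquad Z\Lambda'=\Lambda'^\dagger Z .
\]
Put $T=U^\dagger\Omega U$ and $B_1=G^{-1}T$. Using $U^{-1}=G^{-1}U^\dagger\cJ$ and (\ref{e:Ac}), we get
\begin{equation}\label{e:Ap}
A':=U^{-1}AU=2ik\Lambda'-2B_1,\qquad ZA'+A'^\dagger Z=-2(\cJ T+T\cJ).
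\end{equation}

\emph{Step 2: the damping of each rung.} For a unit vector $y\in\ran\Pi_b$, (\ref{e:lad}) and (\ref{e:gam}) give
\[
\|Q^{1/2}y\|\le\sqrt h,\qquad
\|Q^{1/2}(U-I)y\|\le\sqrt h\sum_a\|\Pi_a(\Gamma\Xi)y\|\le4\epsilon\sqrt h .
\]
By (\ref{e:cs}), $|\Omega|\le h$ and $|T-\Omega|\le(8\epsilon+16\epsilon^2)h\le g/4$. Consequently
\begin{equation}\label{e:T}
\cD(\cJ T+T\cJ)\ge\tfrac32gI,\qquad|\cJ T+T\cJ|\le\tfrac52h,\qquad|B_1|\le\tfrac32h .
\end{equation}

\emph{Step 3: the terms between rungs.} Let $\Phi$ be Hermitian with $\cD\Phi=0$ and $|\Phi|\le3h$. Then $Y=-(i/k)\Gamma\Phi$ is Hermitian, and $2ik[Y,\Lambda]=2\Phi$. Since $\sum_{b\ne a}|b-a|^{-1}\le2\eta$, we have $\sum_b\|Y_{ab}\|\le6\epsilon'$ for each $a$. In particular $\|Y\|\le0.15$. By (\ref{e:Ap}),
\begin{align*}
(Z+Y)A'+A'^\dagger(Z+Y)&=2\big(\Phi-\Psi(\Phi)\big),\\
\Psi(\Phi)&=(\cJ T+T\cJ)-ik\big(Y(\cD\Xi)-(\cD\Xi)^\dagger Y\big)+(YB_1+B_1^\dagger Y).
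\end{align*}
The second term of $\Psi$ has zero diagonal blocks, and its other blocks have norm at most $12\epsilon h$. The blocks of the third term have norm at most $18\epsilon'h<g/2$. Thus (\ref{e:T}) gives $|\Psi(\Phi)|\le3h$ and $\cD\Psi(\Phi)\ge gI$. By Brouwer's theorem, we may choose $\Phi$ with $\Phi=\Psi(\Phi)-\cD\Psi(\Phi)$. For this choice,
\[
(Z+Y)A'+A'^\dagger(Z+Y)\le-2gI,\qquad 0.84I\le Z+Y\le1.16I .
\]

\emph{Step 4: the cost.} Let $X$ be the entrywise real part of $(U^{-1})^\dagger(Z+Y)U^{-1}$. Since $A$ is real and the singular values of $U$ lie in $[0.9,1.1]$,
\[
0<X\le\tfrac32I,\qquad A^TX+XA\le-\tfrac32gI .
\]
So $A$ is Hurwitz. Equation (\ref{e:lyap}) gives $\frac32g\Tr P\le\Tr(XD)\le6\Tr Q\le12Nh$.
\end{proof}

\section{Dynamic Coherent Controller}\label{s:dyn}

\subsection{Controller Design}

We use Parker's theorem: every complex square matrix is unitarily similar to a matrix whose diagonal entries are all equal \cite[Section 2.2]{HJ}.

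\begin{theorem}\label{t:exist}
Let $F$ be invertible, and let $M_P$, $C_P$, $C_K$, $E$ and $\gamma>0$ be arbitrary. A guaranteed cost controller exists if and only if
\[
\Tr\overline A<0 .
\]
In that case, put $\nu=2\|C\|_F^2/|\Tr\overline A|$ and $k=40\nu(v_++\frac12\|C\|_F^2)$. There is a controller of the form (\ref{e:K}), with $\ell=N$, such that
\[
J(K)\le8N\nu\,\big(\|R\|+\rho k^2N^2\big).
\]
\end{theorem}
\begin{proof}
Necessity follows from (\ref{e:tr}). For sufficiency, let $\Omega_+$ and $Q_+$ be the compressions of $\Omega$ and $Q$ to $\cH_+$. By conjugation symmetry,
\[
\Tr\Omega_+=\tfrac12\Tr(\cJ\Omega)=-\tfrac14\Tr\overline A,\qquad \Tr Q_+=\tfrac12\|C\|_F^2 .
\]
Parker's theorem, applied to $\Omega_++iQ_+$, gives an orthonormal basis $y_1,\dots,y_N$ of $\cH_+$ with
\[
y_j^\dagger\Omega y_j=g:=-\frac{\Tr\overline A}{4N},\qquad y_j^\dagger Qy_j=h:=\frac{\|C\|_F^2}{2N}.
\]
The projections $\Pi_j=y_jy_j^\dagger$ form a ladder with $h/g=\nu$. Since $\eta\le N$, condition (\ref{e:k}) holds with $v=v_+$. Take $K=\overline F^{-T}\hK\overline F^{-1}$ and apply Theorem \ref{t:lad}.
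\end{proof}

The design needs one unitary change of basis, computed from $C$ alone. The nominal Hamiltonian and the uncertainty enter only through the scalar gain.

\begin{remark}
The construction also gives a sufficient condition when only some modes are actuated. Suppose that $\ker F$ is $\theta$-invariant, and let $\Pi_0$ be the orthogonal projection onto $\ker\overline F$. Let $\overline A_\Delta=2\Theta(V_\Delta+S)$. Assume that its compression to $\ran\Pi_0$ is Hurwitz for all admissible $\Delta$, and that $\Tr((I-\Pi_0)\overline A)<0$. Then a guaranteed cost controller exists.

To see this, choose the $y_j$ as above within $\cH_+\cap\ker\Pi_0$. The matrix (\ref{e:K}) vanishes on $\ker\overline F$, so it has the form $\overline F^TK\overline F$. Apply Lemma \ref{l:sim} to $B=\overline A_\Delta/(2ik)$, with the index $0$ included. It shows that $A_\Delta$ is similar to a block diagonal matrix $2ik\Lambda+\cD\overline A_\Delta+O(1/k)$, uniformly in $\Delta$. The blocks of $\cD\overline A_\Delta$ with index $\pm j$ are scalars with real part $-2y_j^\dagger\Omega y_j<0$. By compactness, every block is Hurwitz for large $k$.
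\end{remark}

\subsection{The Optimal Cost for a Small Control Weight}

Let $J_{\rm nom}$ be the infimum of $\Tr(\overline RP_0)$ over all $K$ for which $A_0$ is Hurwitz. This is the optimal cost with no uncertainty and no control penalty, for the same $C_K$.

\begin{theorem}\label{t:cheap}
Let $F$ be invertible and $\Tr\overline A<0$. Let $P^\circ$ be the stationary covariance of the nominal system under any controller that stabilizes it. For every $E$, $\gamma>0$ and $\varepsilon>0$, there is a guaranteed cost controller with $\|P_\Delta-P^\circ\|\le\varepsilon$ for all admissible $\Delta$. Consequently
\[
\lim_{\rho\downarrow0}J^*=J_{\rm nom}\qquad\text{for every $E$ and }\gamma>0 .
\]
\end{theorem}
\begin{proof}
By Williamson's theorem \cite{Wi}, there is a real $T$ with $T\Theta T^T=\Theta$ such that $TP^\circ T^T$ commutes with $\Theta$. We work in the coordinates $Tx$. Equations (\ref{e:A})--(\ref{e:lyap}) keep their form, with $C$ replaced by $CT^{-1}$. The matrix $\hK$ remains arbitrary, and the $V_\Delta$ remain a compact set of real symmetric matrices.

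Let $M$ be the total Hamiltonian matrix of the given nominal closed loop, and let $\tilde P=\cJ P^\circ$, which is Hermitian. By (\ref{e:lyap}) and (\ref{e:Ac}),
\begin{equation}\label{e:bal}
i[M,\tilde P]-\Omega\tilde P-\tilde P\Omega+2Q=0 .
\end{equation}
The eigenspaces of $\tilde P$ with positive eigenvalues decompose $\cH_+$. Let $\mathcal E$ be one of them, with eigenvalue $\sigma$. Equation (\ref{e:bal}) gives $\sigma\,y^\dagger\Omega y=y^\dagger Qy$ for $y\in\mathcal E$.

The compression of $Q$ to $\mathcal E$ is not zero. Otherwise $Q$ and $\Omega$ would vanish on $\mathcal E$, by (\ref{e:cs}). Then (\ref{e:bal}) would give $(\sigma I-\tilde P)M\mathcal E=0$, that is, $M\mathcal E\subset\mathcal E$. The nominal drift would act on $\mathcal E$ as $2iM$ and would not be Hurwitz.

Applying Parker's theorem to $Q$ in each $\mathcal E$, we obtain an orthonormal basis $y_j$ of $\cH_+$ with
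\[
P^\circ y_j=\sigma_jy_j,\qquad \sigma_j\,y_j^\dagger\Omega y_j=y_j^\dagger Qy_j>0 .
\]
The projections $y_jy_j^\dagger$ form a ladder. By Theorem \ref{t:lad}, (\ref{e:K}) is a guaranteed cost controller for large $k$, and its covariances are bounded uniformly in $k$ and $\Delta$.

Let $(P',\Delta')$ be a limit of pairs $(P_\Delta,\Delta)$ along a sequence with $k\to\infty$. With $\overline A_\Delta=2i\cJ V_\Delta-2\cJ\Omega$, equation (\ref{e:lyap}) reads
\[
2ik[\Lambda,P_\Delta]+\overline A_\Delta P_\Delta+P_\Delta\overline A_\Delta^\dagger+D=0 .
\]
Dividing by $k$ shows that $P'$ commutes with $\Lambda$. Since $\Lambda$ has simple spectrum, $P'y_j=\sigma_j'y_j$. The commutator does not contribute to the diagonal entries of the equation, and $\operatorname{Re}(y_j^\dagger\overline A_{\Delta'}y_j)=-2y_j^\dagger\Omega y_j$. In the limit, these entries give $\sigma'_j\,y_j^\dagger\Omega y_j=y_j^\dagger Qy_j$. Thus $\sigma_j'=\sigma_j$, and $P'=P^\circ$ because both are real. By compactness, $P_\Delta\to P^\circ$ uniformly in $\Delta$.

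Finally, $J^*\ge J_{\rm nom}$ because $\Delta=0$ is admissible. By the first part, some guaranteed cost controller makes $\max_\Delta\Tr(\overline RP_\Delta)$ as close to $J_{\rm nom}$ as we wish. Keep that controller fixed and let $\rho\downarrow0$.
\end{proof}

\subsection{Controllers with Several Damped Modes}

Additional damped modes allow a shorter ladder. A \emph{cavity controller} of rate $\kappa_K>0$ has $L_K=\frac12\sqrt{\kappa_K}(q_K+ip_K)$. The controller blocks of $Q$ and $\cJ\Omega$ then both equal $\frac14\kappa_KI$.

\begin{theorem}\label{t:cav}
Let $F$ be invertible, $m=\min\{n,n_K\}$ and $b=\|C_P\|^2+\|C_P\|_F^2/(2m)$. For every positive $\kappa_K\ge8b$, there is a guaranteed cost cavity controller of rate $\kappa_K$ with
\[
J(K)\le80n\Big[\|R\|+\rho\big(600(v_++\kappa_K)\,n/m\big)^2\Big].
\]
\end{theorem}
\begin{proof}
If $n_K>n$, give $n_K-n$ controller modes zero Hamiltonian and leave them uncoupled. They are stable and cost nothing. We may therefore assume $n_K=m$, so that $N\le2n$.

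Diagonalize the compression of $Q_P$ to the plant part of $\cH_+$. Its norm is at most $\|C_P\|^2$ and its trace is $\frac12\|C_P\|_F^2$. Deal the $n$ eigenvectors cyclically into $m$ groups, in decreasing order of eigenvalue. After the first round, each eigenvalue is at most the mean of the preceding round. Hence the eigenvalues in each group sum to at most $b$.

Add to each group one vector of an orthonormal basis of the controller part of $\cH_+$. Put $\ell=1+\lceil n/m\rceil\le3n/m$. The size $\ell_\alpha$ of group $\alpha$ is $\ell$ or $\ell-1$, and is at least $2$. So $\frac23\ell\le\ell_\alpha\le\ell$. Replace each group by its discrete Fourier basis, and let $\Pi_j$ project onto the span of the $j$th Fourier vectors of all groups with $\ell_\alpha\ge j$.

On each rung, the compression of $\diag(Q_P,0)$ is diagonal, with entries at most $b/\ell_\alpha$. The controller parts of $Q$ and $\Omega$ both compress to the diagonal matrix with entries $\kappa_K/(4\ell_\alpha)$. The plant block of $\Omega$ is at least $-Q_P$. Thus (\ref{e:lad}) holds with $g=\kappa_K/(8\ell)$ and $h=5g$. Since $\eta h\le\kappa_K$, Theorem \ref{t:lad} applies with $k=200(v_++\kappa_K)$. It gives $\Tr P_\Delta\le80n$, while $\|\hK\|\le3kn/m$.
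\end{proof}

\section{A Lower Bound on the Guaranteed Cost}\label{s:low}

In this section $\hK$ and $C_K$ are arbitrary. Put $\mu=m_P+n_K$, so that $\operatorname{rank}S\le2\mu$. For a real symmetric $2n\times2n$ matrix $W$, let
\[
A(W)=2\Theta\big(\hK+\diag(W,0)+S\big).
\]
The next two lemmas assume that, for some $v>0$,
\begin{equation}\label{e:rs}
A(W)\text{ is Hurwitz whenever }\|W\|\le v .
\end{equation}
The first lemma shows that a perturbation has an effect on the characteristic polynomial that is controlled by $\mu$, however large $n$ is.

\begin{lemma}\label{l:phase}
Assume (\ref{e:rs}). For $\|W\|\le v$ and $s>0$, let
\[
\psi_W(s)=\log\frac{\det(sI-A(W))}{\det(sI-A(0))}.
\]
Then $|\psi_W(t)-\psi_W(s)|\le32\mu\log(t/s)$ for $0<s<t$.
\end{lemma}
\begin{proof}
The ratio is continuous and nonzero on the simply connected set $(\{\operatorname{Re}s\ge0\}\cup\{\infty\})\times\{\|W\|\le v\}$. Extend $\psi$ to this set as the continuous logarithm with $\psi_0=0$.

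Fix $\omega\in\mathbb R$ and write $i\omega I-A(W)=-2\Theta Z(W)$, where
\[
Z(W)=\hK+\diag(W,0)+S+\tfrac{i\omega}2\Theta .
\]
Since $Z^\dagger=Z-2S$,
\begin{equation}\label{e:ph}
\overline{\det Z(W)}\big/\det Z(W)=\det\big(I-2Z(W)^{-1}S\big).
\end{equation}
Let $\mathcal U\subset\mathbb R^{2n}$ be spanned by the real and imaginary parts of the plant components of the columns of $Z(W)^{-1}S$. Then $\dim\mathcal U\le4\mu$. Let $\Pi$ be the orthogonal projection onto $\mathcal U+W\mathcal U$, and put $W'=\Pi W\Pi$. We have $\|W'\|\le v$, $\operatorname{rank}W'\le8\mu$, and $W'=W$ on $\mathcal U$.

Every $W''$ on the segment from $W$ to $W'$ satisfies $Z(W'')Z(W)^{-1}S=S$. Hence $Z^{-1}S$ is constant on this segment, and by (\ref{e:ph}) so is the argument of $\det Z$. This gives $\operatorname{Im}\psi_W(i\omega)=\operatorname{Im}\psi_{W'}(i\omega)$.

Now join $0$ to $W'$ by adding the rank one terms of its spectral decomposition one at a time. The path stays in the ball and has at most $8\mu$ legs. On each leg, $\det Z$ is an affine function that does not vanish, so its argument changes by less than $\pi$. Therefore $|\operatorname{Im}\psi_W(i\omega)|\le8\pi\mu$.

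By the maximum principle, the same bound holds in the right half plane. A harmonic function bounded by $B$ on a disc of radius $s$ has gradient at most $4B/(\pi s)$ at the center. Hence $|\psi_W'(s)|\le32\mu/s$ for $s>0$, and integration finishes the proof.
\end{proof}

Let $\#(B;a)$ be the number of singular values of $B$ that exceed $a$. The minimax principle gives
\begin{equation}\label{e:cnt}
\#(B+B';a+a')\le\#(B;a)+\#(B';a'),\qquad \#(BB';aa')\le\#(B;a)+\#(B';a').
\end{equation}
Also $\#(B;a)\le\|B\|_1/a$. We write $B\equiv_jB'$ if $\operatorname{rank}(B-B')\le j$. In that case $\#(B;a)\le\#(B';a)+j$.

\begin{lemma}\label{l:count}
Let $c_0=12000^{-3}$. If (\ref{e:rs}) holds and $n/\mu\ge2/c_0$, then
\[
\|\hK\Theta\hK\|_1\ge\Big(\frac{c_0v}{32}\Big)^2\frac{n^3}{\mu^2}.
\]
\end{lemma}
\begin{proof}
Multiplying $\hK$, $S$ and $W$ by a common positive factor, we may assume $v=32$. Put $t=n/\mu$. We must show that $\|\hK\Theta\hK\|_1\ge c_0^2nt^2$, so we may also assume
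\begin{equation}\label{e:as}
\|\hK\Theta\hK\|_1\le nt^2 .
\end{equation}
Let $G=\hK_{11}$ be the plant block of $\hK$, and let $nf(a)$ be the number of singular values of $G$ that are smaller than $a$. We will show that $f(c_0t)\le1/4$.

\emph{Step 1: $G$ has at most $2\mu$ singular values in $[0,32]$.} Otherwise there is a real $y\ne0$ with $\|Gy\|\le32\|y\|$, $S_Py=0$ and $\hK_{21}y=0$. Choose a symmetric $W$ with $\|W\|\le32$ and $Wy=-Gy$. Then $(y,0)\in\ker A(W)$, contrary to (\ref{e:rs}).

\emph{Step 2: large singular values.} The plant block of $\hK\Theta\hK$ is $G\theta G+\hK_{12}\theta\hK_{21}$. So (\ref{e:as}) gives $\#(G\theta G;a)\le nt^2/a+2\mu$. By Step 1, there is a contraction $G^-$ with $G^-G\equiv_{2\mu}I$. Then $\theta G\equiv_{2\mu}G^-G\theta G$, and hence $\#(G;a)\le nt^2/a+4\mu$.

Let $\|W\|\le1$ and $H=2\theta(G+W)$, so that
\[
H^2=4\theta(G\theta G+G\theta W+W\theta G+W\theta W).
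\]
For $\beta\ge1$, take $a=\beta t^2$ in the preceding bounds. Since $t^2+4(3a+1)\le17\beta t^2$, (\ref{e:cnt}) gives
\begin{equation}\label{e:big}
\#(t^2I-H^2;17\beta t^2)\le3n/\beta+10\mu .
\end{equation}

\emph{Step 3: a resolvent identity.} Fix $0<s\le t/2$. Let $T_s$ be the plant block of $(sI-A(W))^{-1}$. For a real $2n\times2n$ matrix $T$, write $T^\sharp=\theta^TT^T\theta$. This operation reverses products, and $H^\sharp=-H$. The derivative of $\psi_W(s)$ in a symmetric direction $W'$ is
\[
-2\Tr(T_s\theta W')=-\Tr\big((T_s-T_s^\sharp)\theta W'\big),
\]
and $(T_s-T_s^\sharp)\theta$ is symmetric. Thus $\varphi(W)=\psi_W(t)-\psi_W(s)$ has gradient $B\theta$, where
\[
B=(T_s-T_s^\sharp)-(T_t-T_t^\sharp).
\]

We find a point of small gradient as in Ekeland's principle \cite{Ek}. By Lemma \ref{l:phase}, the function $\varphi(W)+64\mu\log(t/s)\|W\|$ is positive when $\|W\|=1$. It vanishes at $0$, so its minimum over $\|W\|\le1$ is attained in the interior. At a minimizer, duality of the operator and trace norms gives $\|B\|_1\le64\mu\log(t/s)$. Moving this point slightly, we fix $W$ such that
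\begin{equation}\label{e:B}
\|W\|<1,\qquad H\text{ is invertible},\qquad\|B\|_1\le65\mu\log(t/s).
\end{equation}

The plant block of $A(W)$ is $H+2\theta S_P$, and its off-diagonal blocks have rank at most $2n_K$. Hence $(sI-H)T_s\equiv_{2\mu}I$ and $T_s(sI-H)\equiv_{2\mu}I$. Applying $\sharp$ to the second relation gives $(sI+H)T_s^\sharp\equiv_{2\mu}I$. It follows that
\[
(s^2I-H^2)(T_s-T_s^\sharp)\equiv_{4\mu}2H,
\]
and the same holds with $t$ in place of $s$. Combining the two relations and multiplying by $H^{-2}$, we obtain
\begin{equation}\label{e:id}
2(t^2-s^2)H^{-1}\equiv_{8\mu}(s^2H^{-2}-I)(t^2I-H^2)B .
\end{equation}

\emph{Step 4: a recursion for $f$.} Let $32\le a\le t$, and take $s=a/16$ in Step 3. The singular values of $H/2$ differ from those of $G$ by at most $1$. Since $s/2+1\le a/16$ and $2(a+1)\le4a$,
\[
\#(s^2H^{-2}-I;2)\le2\,\#(sH^{-1};1)\le2nf(a/16),\qquad nf(a)\le\#\big(H^{-1};\tfrac1{4a}\big).
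\]
By (\ref{e:B}), $\#(B;65\beta\log(t/s)/t)\le n/\beta$. Apply (\ref{e:cnt}) and (\ref{e:big}) to (\ref{e:id}), using $2(t^2-s^2)\ge\frac32t^2$ and $\frac23\cdot2\cdot17\cdot65<1600$. For $\beta\ge1$ this gives
\[
\#\big(H^{-1};1600\beta^2\log(t/s)/t\big)\le2nf(a/16)+4n/\beta+18\mu .
\]
Put $\xi=a/t$ and $\beta=(6400\,\xi\log(16/\xi))^{-1/2}$, so that the threshold on the left is $1/(4a)$. Then
\[
f(a)\le2f(a/16)+4/\beta+18/t .
\]
This also holds when $\beta<1$, because $f\le2$. Since $\xi\log(16/\xi)\le3\xi^{2/3}$ and $18/t\le\xi\le\xi^{1/3}$, we conclude that
\begin{equation}\label{e:rec}
f(a)\le2f(a/16)+600(a/t)^{1/3}\qquad(32\le a\le t).
\end{equation}
For $2\le a\le32$, Step 1 gives $f(a)\le2/t\le(a/t)^{1/3}$. As $2\cdot16^{-1/3}<0.8$, induction using (\ref{e:rec}) yields $f(a)\le3000(a/t)^{1/3}$ for $2\le a\le t$. In particular $f(c_0t)\le1/4$.

\emph{Step 5: conclusion.} Let $\mathcal V$ be spanned by the eigenvectors of $G$ whose eigenvalues have modulus at least $c_0t$. It has codimension at most $n/4$ in $\mathbb R^{2n}$. The vectors $y$ with $y\in\mathcal V$, $\theta Gy\in\mathcal V$ and $\hK_{21}y=0$ form a subspace of dimension at least $2n-n/2-2\mu\ge n$. On this subspace,
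\[
\|(G\theta G+\hK_{12}\theta\hK_{21})y\|\ge c_0^2t^2\|y\| .
\]
Therefore $\|\hK\Theta\hK\|_1\ge c_0^2nt^2$.
\end{proof}

\begin{theorem}\label{t:low}
Assume (\ref{e:dom}). For any $F$ and any $C_K$, every guaranteed cost controller with $n_K$ modes satisfies
\[
J(K)\ge2n\lambda_{\min}(R)+c\,\rho\,v_-^2\,n\max\Big\{1,\frac n{m_P+n_K}\Big\}^2,\qquad c=(c_0/32)^2 .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{l:F}, (\ref{e:rs}) holds with $v=v_-$, and each $W$ in that ball comes from an admissible $\Delta$. By (\ref{e:heis}), $\Tr(\overline RP_\Delta)\ge2n\lambda_{\min}(R)$ for every $\Delta$. If $n/\mu\ge2/c_0$, the claim follows from (\ref{e:heis}) and Lemma \ref{l:count}.

Otherwise, let $Z=\pm\diag(I_n,-I_n)$, with the sign chosen so that $\Tr(ZD_{11})\ge0$. The matrix $W=v\theta^TZ$ is symmetric, has norm $v$, and satisfies $Z\theta W=vI$. Let $P$ be the corresponding covariance. Multiply the plant block of (\ref{e:lyap}) by $Z$ and take the trace. This gives
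\[
v\Tr P_{11}+\Tr(Z\theta S_PP_{11})+\Tr\big(Z\theta(\hK P)_{11}\big)\le0 .
\]
By the Cauchy--Schwarz inequality,
\[
(v-\|S_P\|)\Tr P_{11}\le\big(\Tr(\hK^2P)\,\Tr P_{11}\big)^{1/2}.
\]
Since $\|S_P\|\le v/2$ and $\Tr P_{11}\ge2n$, we get $\Tr(\hK^2P)\ge nv^2/2$. This suffices, because $\max\{1,n/\mu\}\le2/c_0$.
\end{proof}

The upper and lower bounds can now be compared.

\begin{theorem}\label{t:law}
There are absolute constants $c_1,c_2>0$ with the following property. Let $F$ be invertible, let $m_P\le n_K$, and assume (\ref{e:dom}). Put $\chi=\max\{1,n/n_K\}$. Then
\[
2n\lambda_{\min}(R)+c_1\rho\,v_-^2\,n\chi^2\ \le\ \inf_{C_K}J^*\ \le\ 80n\|R\|+c_2\rho\,v_+^2\,n\chi^2 .
\]
The upper bound is met by the controller of Theorem \ref{t:cav}, for any positive rate with $16\|C_P\|^2\le\kappa_K\le8v_+$.

In particular, let $F$ be invertible, $m_P\le n_K$, $E=I$, $R=rI$ and $d=2/\gamma>2(\|M_P\|+\|C_P\|^2)$. Then $\inf_{C_K}J^*$ lies between two absolute positive multiples of
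\[
n\Big[r+\rho\,d^2\max\{1,n/n_K\}^2\Big].
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{t:low} with $m_P+n_K\le2n_K$. For the upper bound, let $m=\min\{n,n_K\}$. Then $\|C_P\|_F^2\le\min\{m_P,2n\}\|C_P\|^2\le2m\|C_P\|^2$, so $8b\le16\|C_P\|^2<8v_+$. Theorem \ref{t:cav} applies, with $n/m=\chi$ and $v_++\kappa_K\le9v_+$. In the special case, (\ref{e:dom}) holds and $d/2\le v_-\le v_+\le3d/2$.
\end{proof}

\section{Illustrative Example}\label{s:ex}

The example of \cite{XPD} has $n=n_K=1$, $F=I$, $L_P=\frac12\sqrt\kappa(q+ip)$, a cavity controller of rate $0.5$, and
\[
M_P=\begin{bmatrix}-0.55&0\\0&0.55\end{bmatrix},\qquad E=\begin{bmatrix}1&0.5\\0.5&1\end{bmatrix}.
\]
The rank constrained LMI procedure is reported there to give a dynamic controller for $\kappa>7$. Here $\Tr\overline A=-\kappa-0.5$ and $\|E\theta E^T\|_1=1.5$. By Lemma \ref{l:sg}, inequality (\ref{e:sg}) has no solution at all unless $\kappa+0.5>6/\gamma$.

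Theorem \ref{t:exist} gives a guaranteed cost controller for every $\kappa\ge0$ and every $\gamma>0$. To write one down, take as rungs the normalized difference and sum of the plant and controller modes. Then $g=h=(2\kappa+1)/16$ and $v_+=0.55+4.5/\gamma$. Theorem \ref{t:lad} shows that
\[
K=\frac k2\begin{bmatrix}3I&I\\I&3I\end{bmatrix},\qquad k=40\Big(0.55+\frac{4.5}\gamma+\frac{2\kappa+1}8\Big),
\]
is a guaranteed cost controller, with $J(K)\le16(\|R\|+4\rho k^2)$.

The controller $K-\diag(M_P,0)$ stabilizes the nominal system, by Theorem \ref{t:lad} with $V=0$, and $P=I$ solves its equation (\ref{e:lyap}). For $R=I$, (\ref{e:heis}) then gives $J_{\rm nom}=2$. By Theorem \ref{t:cheap}, the optimal guaranteed cost tends to this vacuum value as $\rho\downarrow0$, for all $\kappa\ge0$ and $\gamma>0$.

\section{Conclusions}\label{s:con}

For an invertible actuation matrix and constant Hamiltonian perturbations, the non-convex sufficient condition of \cite{XPD} can be replaced by the exact condition $\Tr\overline A<0$. When this holds, the loss caused by the uncertainty vanishes with the control weight. For dominant isotropic uncertainty, an isotropic state weight and $m_P\le n_K\le n$, the optimal cost is of order $nr+\rho d^2n^3/n_K^2$, and an explicit cavity controller attains this order. The exact optimum at a fixed control weight, and an exact existence test for general singular $F$ when the uncertainty is not dominant, are not settled here.

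\end{document}
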